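# Universal Aliasing Matrices for GMRF Variances: One Low-Rank Design per Attractive Prior for All Node Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether a low-rank aliasing matrix for approximating the variances of a Gaussian Markov random field can be fixed before anything is known about the measurements. We show that it can if the prior is attractive and each measurement involves one node. For every weighted thin-membrane prior on a connected graph with $N$ nodes, we construct one matrix of rank $O(\varepsilon^{-2}\log^7N)$, in general nonsymmetric, that gives every posterior variance to relative error $\varepsilon$, simultaneously for all measurement locations and noise levels. No decay or smoothness of correlations is assumed. A randomized version has mean relative error $\varepsilon$ for each fixed set of measurements with rank $O(\varepsilon^{-1}\log^4N)$. For aliasing matrices of rank at most $N/2$, both powers of $\varepsilon$ are optimal on cubic lattices. Polylogarithmic rank is impossible if one matrix must serve all edge weights of a square lattice, and also for certain nonattractive priors of degree four.**

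***Index Terms*—Aliasing matrices, effective resistance, Gaussian Markov random fields, graph wavelets, posterior variances.**

## I. Introduction

A Gaussian Markov random field (GMRF) is specified by an information matrix $J$ whose sparsity pattern is a graph [1]. In interpolation problems $J=J_0+D$, where $J_0$ is the prior and the diagonal matrix $D\ge0$ records which nodes are measured and how precisely. The posterior mean costs one linear solve. The posterior variances, which form the diagonal of $P=J^{-1}$, cost $N$ solves if they are obtained column by column.

Malioutov, Johnson, Choi, and Willsky [2] replace the identity in $JP=I$ by an *aliasing matrix* of rank $M\ll N$, so that $M$ solves suffice. For long-range correlations they build this matrix by splicing wavelets. Their analysis of that construction concerns lattices, and assumes that $P$ decays and is smooth away from the diagonal. These are assumptions on the posterior, and measurements can violate them: each observed node puts a kink in the columns of $P$.

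We ask whether a single aliasing matrix, designed from the prior alone, can be accurate for *every* $D$. This matters when approximate variances are used to choose measurements, because $D$ then depends on the aliasing matrix. A union bound over patterns does not settle the question, since there are already exponentially many ways to choose the observed nodes. Moreover, measurements can shrink a variance by an arbitrary factor, and the error has to shrink with it.

We answer the question affirmatively for weighted thin-membrane priors on arbitrary connected graphs, and hence, by rescaling, for attractive priors. Rank $O(\varepsilon^{-2}\log^7N)$ gives relative error $\varepsilon$ at all nodes for all $D$ at once. The bound does not depend on the edge weights or on any condition number. The matrix is obtained by splicing a biorthogonal wavelet basis adapted to the prior. This also extends wavelet splicing to irregular graphs, a direction proposed in [2].

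Earlier guarantees are of a different kind. Diagonal estimation by probing is developed in [3]–[6], with errors controlled by the size or decay of the off-diagonal entries of $P$. Sampling [7], [8] and random projection [9] need no decay, but their guarantees hold for a model chosen independently of the random numbers. The same is true of faster algorithms for effective resistances [10]–[12]. Of these, the closest to our approach is [12], which combines $\ell_1$ bounds with hashing to reach the rate $1/\varepsilon$ on expanders and well-conditioned matrices. We know of no earlier low-rank design whose relative error is bounded uniformly over the measurements.

Several of our tools are known. Repeated elimination of weakly coupled sets of nodes comes from Laplacian solvers [13], and operator-adapted wavelets appear in [14], [15]. An elimination order is used in [16] to bound average $\ell_1$ norms of electrical flows. The node statistic that guides our elimination is, up to an affine change, the resistance curvature of [17]. It is called the leverage degree in [18], where it controls the cost of updating Schur complements. Our main technical contribution is a bound on the wavelet coefficients of all posterior covariance columns in one basis (Proposition 2).

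Section II sets up the problem, and Section III constructs the wavelets. In Section IV we splice them and bound the errors. Section V gives lower bounds. The coefficient bound is proved in Appendix A, and the scales are constructed in Appendix B.

## II. Membrane Models

Consider a connected graph on a node set $V$, with $|V|=N\ge2$ and positive edge weights $c_{kl}$. The weighted thin-membrane prior has as its information matrix the Laplacian $L$, defined by
$$x^TLx=\sum_{\{k,l\}}c_{kl}(x_k-x_l)^2 .$$
For any prior $J_0$, an *observation pattern* is a diagonal $D\ge0$ with $J_0+D\succ0$. Unless stated otherwise, $J_0=L$. We write $e_i$ for a standard basis vector and $\mathbf 1$ for the all-ones vector.

Given $B,\tilde B\in\mathbb R^{N\times M}$ and $A=B\tilde B^T$, the approximate variances and their errors are
$$\hat P_{ii}=(PA)_{ii},\qquad E_{ii}=\hat P_{ii}-P_{ii}=(Pe_i)^T(A-I)e_i. \tag{1}$$
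Computing them takes $M$ solves with $J$ and $O(MN)$ further operations. The constructions of [2] have $\tilde B=B$, and the biorthogonal option is mentioned there in footnote 8.

We call $A$ *$\varepsilon$-universal* for the prior if $|E_{ii}|\le\varepsilon P_{ii}$ for every node $i$ and every observation pattern. Equivalently,
$$|f^TAe_i-1|\le\varepsilon\quad\text{whenever } f=Pe_i/P_{ii}. \tag{2}$$
Condition (2) passes to limits. In particular, it covers noiseless observations at nodes other than $i$.

The upper bounds use only one property of the posterior. Since $P\ge0$ entrywise and $LPe_i=e_i-DPe_i$, the column $Pe_i$ lies in the cone
$$\mathcal K_i=\{f\ge0:\ (Lf)_k\le0\text{ for all }k\ne i\},$$
which does not depend on $D$.

*1) Example:* Freezing the noise in a sampling method does not make it universal. Take a star with unit weights, and generate $M$ samples by perturbing each edge with a random sign, in the manner of [7]. Now observe, without noise, the larger of the two sets of leaves that share a sign in the first sample. That sample has magnitude one at the center, so the estimated variance there is at least $1/M$. The true variance is at most $2/(N-1)$.

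### A. Electrical Facts

We use the following standard facts about electrical networks (see, e.g., [19]). For nonempty $S\subseteq V$, let $G_S$ be the inverse of the principal submatrix of $L$ on $V\setminus S$, padded with zeros. It is the prior covariance conditioned on $x_S$. Let $U_S$ be harmonic interpolation: $U_S\varphi$ equals $\varphi$ on $S$, and $LU_S\varphi$ vanishes off $S$. Both matrices are entrywise nonnegative, $U_S\mathbf 1=\mathbf 1$, and every $\varphi\in\mathbb R^V$ satisfies
$$\varphi=U_S\varphi_S+G_SL\varphi. \tag{3}$$
This gives the *maximum principle*: if $\varphi\le0$ on $S$ and $L\varphi\le0$ off $S$, then $\varphi\le0$. In particular, each $f\in\mathcal K_i$ is largest at $i$.

The Schur complement $L_S=U_S^TLU_S$ is the Laplacian of a connected weighted graph on $S$, and $U_S^TL\varphi=L_S\varphi_S$. The effective resistance
$$R_{kl}=(e_k-e_l)^TL^+(e_k-e_l)$$
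is a metric on $V$. For $k,l\in S$ it is the same in $L_S$ as in $L$. Foster's theorem states that the sum of $c_{kl}R_{kl}$ over the edges of a connected graph with $n$ nodes is $n-1$.

## III. Constructing Wavelets on an Arbitrary Graph

### A. Choice of the Scales

We use nested sets $V=V_0\supset V_1\supset\dots\supset V_T=\{o\}$, and call $F_s=V_s\setminus V_{s+1}$ the nodes of scale $s$. Write $L_s,U_s,G_s$ for the matrices associated with $V_s$. For $s<T$, let $c^s_{kl}$ be the weights of $L_s$, with $c^s_{kk}=0$, and let $d^s_k=\sum_lc^s_{kl}$. The Cauchy–Schwarz inequality, applied to $1=e_k^T(e_k-e_l)$, gives
$$d_k^sR_{kl}\ge1\qquad(k\ne l\text{ in }V_s). \tag{4}$$
The leverage degree of $k\in V_s$ is $\tau^s_k=\sum_lc^s_{kl}R_{kl}$. By (4) and Foster's theorem,
$$\tau^s_k\ge1,\qquad\sum_{k\in V_s}\tau_k^s=2|V_s|-2. \tag{5}$$

We call the scales *admissible* if there are $\eta_s\ge0$ with $\sum_s\eta_s\le1/10$ such that every $k\in F_s$ satisfies
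$$\tau^s_k\le2+\eta_s \tag{6}$$
and
$$\sum_{l\in F_s}c^s_{kl}R_{kl}\le\tfrac12. \tag{7}$$
On a tree, the leverage degree is the number of neighbors. Thus (6) postpones the elimination of hubs, while (7) keeps the correlations within a scale short once the coarser scales are given.

*Proposition 1 (Few Scales):* Every connected weighted graph has admissible scales with $T=O(\log^2N)$. For trees, $T=O(\log N)$ suffices.

The proof is in Appendix B.

### B. The Wavelet Basis

Let $Q_s$ be the inverse of the $F_s\times F_s$ block of $L_s$, and let $\Phi_s$ consist of the columns of $U_s$ indexed by $F_s$. The analysis and synthesis wavelets at scale $s$ are the columns of
$$W_s=L\Phi_s,\qquad\tilde W_s=\Phi_sQ_s.$$
On a uniform chain with dyadic scales, these are multiples of second differences and of hat functions, respectively.

For any $f$, the function $U_sf_{V_s}-U_{s+1}f_{V_{s+1}}$ is harmonic off $V_s$ and vanishes on $V_{s+1}$. Its image under $L$ equals $(L_sf_{V_s})_{F_s}=W_s^Tf$ on $F_s$. The function is therefore $\tilde W_sW_s^Tf$. Summing over $s$ and transposing gives
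$$I=e_o\mathbf 1^T+\sum_{s<T}W_s\tilde W_s^T. \tag{8}$$

The next result takes the place of all assumptions on correlation decay.

*Proposition 2 (Coefficient Bound):* For admissible scales, every node $i$, every $f\in\mathcal K_i$, and every $s<T$,
$$\|W_s^Tf\|_1\,\|\tilde W_s^Te_i\|_1\le52\,f_i. \tag{9}$$

We prove this in Appendix A. The second factor depends only on the prior, and at coarse scales it can be far larger than the posterior variance. The content of (9) is that measurements which make the variance small also make the first factor correspondingly small.

## IV. Universal Aliasing Matrices

### A. Construction of $B$ and $\tilde B$

Let $C\in\mathbb R^{N\times m}$ have rows of unit length, and let $C_s$ consist of the rows indexed by $F_s$. As in [2], we splice within each scale:
$$B=[\,e_o,\ W_0C_0,\dots,W_{T-1}C_{T-1}],\qquad\tilde B=[\,\mathbf 1,\ \tilde W_0C_0,\dots,\tilde W_{T-1}C_{T-1}]. \tag{10}$$
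These matrices have $M=1+Tm$ columns. Put $w^s=W_s^TPe_i$ and $g^s=\tilde W_s^Te_i$. By (1) and (8),
$$E_{ii}=\sum_{s<T}\ \sum_{k\ne l\in F_s}w^s_k\,(CC^T)_{kl}\,g^s_l. \tag{11}$$

### B. Error Analysis

*1) All Patterns at Once:* We first take the rows of $C$ nearly orthogonal, a criterion also used for probing vectors in [3].

*Proposition 3 (Universal Aliasing):* For every weighted thin-membrane prior on a connected graph and every $0<\varepsilon<1$, there is an $\varepsilon$-universal matrix of rank $O(\varepsilon^{-2}\log^7N)$. On trees, rank $O(\varepsilon^{-2}\log^4N)$ suffices. The implied constants are absolute.

*Proof:* Let $\delta=\varepsilon/(52T)$ and $m=\lceil6\delta^{-2}\ln N\rceil$. Give $C$ independent equiprobable entries $\pm m^{-1/2}$. By Hoeffding's inequality, an off-diagonal entry of $CC^T$ exceeds $\delta$ in magnitude with probability at most $2e^{-m\delta^2/2}\le2N^{-3}$. So with probability at least $1-1/N$, none does.

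Fix such a $C$. For every $D$ and $i$, (11) and (9) give
$$|E_{ii}|\le\delta\sum_{s<T}\|w^s\|_1\|g^s\|_1\le52\,T\delta\,P_{ii}=\varepsilon P_{ii}.$$
The rank is at most $1+Tm=O(\varepsilon^{-2}T^3\log N)$, and Proposition 1 completes the proof. ∎

In particular, the approximate variances are always positive, and they can safely be optimized. Suppose a pattern minimizes $\sum_i\hat P_{ii}$, or $\max_i\hat P_{ii}$, over an arbitrary family of patterns. Then it is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of optimal for the exact criterion.

*2) One Pattern at a Time:* If $D$ does not depend on $C$, fewer columns are needed. Independently for each node, choose one of $m$ colors and a sign, uniformly at random. Let the node's row of $C$ be the corresponding signed standard basis vector. This is the splicing of [2] with random colors, which is also the CountSketch matrix [20]. Its analysis through $\ell_1$ norms follows [12], [21].

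*Proposition 4 (Random Splicing):* For admissible scales, this choice of $C$, any fixed pattern, and any node $i$, the approximation is unbiased and
$$\mathbb E|E_{ii}|\le\frac{52\,T}{m}P_{ii},\qquad\mathbb E[E_{ii}^2]\le\frac{2\cdot52^2\,T}{m}P_{ii}^2 .$$
Hence $M=O(\varepsilon^{-1}\log^4N)$ columns give mean relative error at most $\varepsilon$, for $0<\varepsilon<1$.

*Proof:* For $k\ne l$, the entry $(CC^T)_{kl}$ has mean zero, and its absolute value and its square both have mean $1/m$. Unbiasedness and the first bound follow from (11) and (9). Entries belonging to distinct unordered pairs are uncorrelated, so
$$\mathbb E[E_{ii}^2]=\frac1m\sum_s\sum_{\{k,l\}\subseteq F_s}(w_k^sg_l^s+w_l^sg_k^s)^2\le\frac2m\sum_s\|w^s\|_2^2\|g^s\|_2^2 .$$
Now apply (9) again. ∎

With $m\ge208T/\varepsilon$, Markov's inequality gives relative error at most $\varepsilon$ with probability at least $3/4$. For a fixed pattern, the nodewise median of $O(\log N)$ independent runs is then that accurate at all nodes with probability at least $1-1/N$.

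### C. Other Priors and Likelihoods

*1) Attractive Priors:* Suppose that $J_0\succ0$ has nonpositive off-diagonal entries and a connected graph. Then $z=J_0^{-1}\mathbf 1$ is positive. With $Z=\operatorname{diag}(z)$, the matrix $ZJ_0Z$ has positive row sums, so it equals $L+D_0$ for a Laplacian $L$ and a diagonal $D_0\ge0$. Thus $P=ZP'Z$, where $P'=(L+D_0+Z^2D)^{-1}$, and
$$(PZ^{-1}AZ)_{ii}/P_{ii}=(P'A)_{ii}/P'_{ii}.$$
Propositions 3 and 4 therefore hold for $J_0$, with the aliasing matrix $Z^{-1}AZ$.

*2) Log-Concave Observations:* Let the posterior be a probability density
$$p(x)\propto\exp\Big(-\tfrac12x^TLx-\sum_k\phi_k(x_k)\Big),$$
where each $\phi_k$ is convex and continuously differentiable on $\mathbb R$. This includes logistic and log-linear Poisson observations. Propositions 3 and 4 hold for its exact covariance $P$, with the same matrices $A$.

It suffices to check that $Pe_i\in\mathcal K_i$. The density is log-supermodular, so nondecreasing functions of $x$ have nonnegative covariance whenever it exists [22]. In particular, $P\ge0$ entrywise. An integrable log-concave density decays exponentially and is unimodal on lines. Hence $\int|\partial_kp|\,dx_k=2\max_{x_k}p$ decays exponentially in the other variables. For $k\ne i$, the function $(x_i-\mathbb Ex_i)\partial_kp$ is thus integrable, with integral zero. This gives
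$$(LPe_i)_k=-\operatorname{Cov}(\phi_k'(x_k),x_i)\le0 .$$

Here the columns of $PB$ are derivatives of the posterior mean under linear perturbations of $\log p$, as in linear response methods [23]. So $M$ such derivatives determine all the variances to relative error $\varepsilon$. We make no claim about the cost of computing them.

## V. Lower Bounds

The bounds in this section apply to every approximation of the form (1), whether or not it comes from wavelets.

### A. Dependence on the Accuracy and on the Size

*Proposition 5 (Two Observations Suffice):* Consider a membrane prior and a set $K$ of $2M$ nodes with $L_{kk}\le d$ and $R_{kl}\le r$ for all $k,l\in K$. Let $A$ be a deterministic or random matrix of rank at most $M$, chosen without reference to $D$. For each $q\in\{1,2\}$, there are a node $i$ and a pattern with at most two observations such that
$$\big(\mathbb E|E_{ii}|^q\big)^{1/q}\ge\frac{P_{ii}}{36\,dr\,(4M)^{1/q}}. \tag{12}$$

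*Proof:* Fix $b\in K$, and observe it with noise variance $r$. The covariance is $P^0=r\mathbf 1\mathbf 1^T+G_{\{b\}}$. Since $(G_{\{b\}})_{kk}=R_{kb}$, the entries of $P^0$ on $K\times K$ lie in $[r,2r]$. By (4) we have $1/r\le d$, so
$$(P^0_{KK})^{-1}\preceq(L+e_be_b^T/r)_{KK}\preceq3dI .$$

Let $X=(P^0(A-I))_{KK}$. It agrees with $-P^0_{KK}$ on a subspace of dimension at least $M$, so at least $M$ of its singular values are at least $1/(3d)$. For $q=1,2$, the sum $\sum_{i,j}|X_{ji}|^q$ is at least the sum of the $q$th powers of the singular values. Averaging over the $4M^2$ entries, we find $i,j\in K$ with
$$(\mathbb E|X_{ji}|^q)^{1/q}\ge\frac1{3d(4M)^{1/q}}.$$

Now add an observation at $j$ with noise variance $r$. Column $i$ of the covariance becomes $P^0e_i-\gamma P^0e_j$, where $\gamma=P^0_{ij}/(r+P^0_{jj})\ge1/3$. The errors at $i$ under the two patterns differ by $\gamma X_{ji}$, so one of them has $L^q$ norm at least $1/(18d(4M)^{1/q})$. Under both patterns $P_{ii}\le2r$. ∎

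A cubic lattice with equal sides and unit weights has bounded resistance diameter, and a square lattice with $n$ nodes has resistance diameter $O(\log n)$ [24]. Suppose that $M\le N/2$, and take $K$ inside the smallest subcube or subsquare that can hold it. Adding edges only lowers resistances, so $dr=O(1)$ in three dimensions and $dr=O(\log 2M)$ in two.

On cubic lattices, therefore, an $\varepsilon$-universal matrix needs $M=\Omega(\varepsilon^{-2})$, by the case $q=2$. A random matrix with mean relative error $\varepsilon$ needs $M=\Omega(\varepsilon^{-1})$, by the case $q=1$. These match the powers of $\varepsilon$ in Propositions 3 and 4. Note that the worst-case root-mean-square error is $\Omega(M^{-1/2})$ even for random matrices. An analysis of the variance of $\hat P_{ii}$ alone would thus miss the faster rate in Proposition 4.

Some growth with $N$ is also necessary. Let $A$ be $\frac1{10}$-universal for the star with unit weights, and let $i\ne j$ be leaves. Observing only $i$, observing all other nodes exactly, and observing only $j$ exactly give, respectively,
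$$f=\mathbf 1,\qquad f=e_i,\qquad f=(\mathbf 1+e_i-e_j)/2$$
in (2). It follows that $|A_{ii}-1|\le0.1$ and $|A_{ji}|\le0.4$. In the maximum norm, the $N-1$ columns of the leaf block of $A$ then have length at most $1.1$ and mutual distances at least $0.5$. Comparing volumes in their span gives $N-1\le6^M$.

### B. Dependence on the Edge Weights

Our design uses the weights of the prior as well as its graph. This cannot be avoided.

*Proposition 6 (The Graph Is Not Enough):* Let $N\ge3$ and $\varepsilon<1/3$. Suppose that $A$ is $\varepsilon$-universal for every choice of positive weights on a connected graph. Then its rank is at least the number of leaves of any spanning tree. On a square lattice, the rank is therefore $\Omega(N)$.

*Proof:* Let $Y$ be a connected set of nodes containing $i$. Take $D=I$, and let the weights tend to infinity inside $Y$ and to zero elsewhere. Then $Pe_i/P_{ii}$ tends to the indicator of $Y$, so $|\sum_{j\in Y}A_{ji}-1|\le\varepsilon$.

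Let $K$ be the set of leaves, and let $i\in K$. Taking $Y=\{i\}$ gives $A_{ii}\ge1-\varepsilon$. We may also let $Y$ consist of $i$, all nonleaves, and any set of other leaves. Choosing first the leaves with $A_{ji}>0$ and then those with $A_{ji}<0$ gives $\sum_{j\in K\setminus i}|A_{ji}|\le2\varepsilon$. So $A_{KK}$ is strictly diagonally dominant by columns, and hence nonsingular. ∎

### C. Priors That Are Not Attractive

*Proposition 7 (Sparsity Is Not Enough):* For infinitely many $N$, there is a prior $J_0\succ0$ on a graph of maximum degree four for which every $\frac12$-universal matrix has rank $\Omega(N^{1/2}/\log^{3/2}N)$.

*Proof:* Let $n=2^\ell$ with $\ell\ge2$. Let $H$ be the symmetric orthogonal Walsh–Hadamard matrix, whose entries are $\pm n^{-1/2}$. Write $H=H_\ell\cdots H_1$, where each factor is orthogonal with two nonzeros in every row and column. On the $N=(\ell+1)n$ variables $y^0,\dots,y^\ell\in\mathbb R^n$, define $J_0$ by the quadratic form
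$$\tfrac45\|y^0\|^2+\tfrac{\ell+1}{10}\Big(\sum_{t=1}^{\ell}\|y^t-H_ty^{t-1}\|^2+\|y^\ell+y^0\|^2\Big).$$
Its graph has maximum degree four. The minimum of the bracket over $y^1,\dots,y^\ell$ is $\|y^0+Hy^0\|^2/(\ell+1)$, so the marginal information matrix of $y^0$ is $I+H/5$.

Restrict $i$ and the observations to the layer $y^0$. Then $Pe_i$ is the image of its $y^0$ block under a linear map that does not depend on $D$. A $\frac12$-universal $A$ therefore yields a $\frac12$-universal $n\times n$ matrix $A'$ for $I+H/5$, of no larger rank.

Put $z=A'e_i$ and $h=He_i$. For $Y\not\ni i$, observe exactly all nodes outside $Y\cup\{i\}$. In (2), $f$ then equals $1$ at $i$, equals $-\frac15(I+H_{YY}/5)^{-1}h_Y$ on $Y$, and vanishes elsewhere. The case $Y=\emptyset$ gives $|A'_{ii}-1|\le1/2$. Comparing with this case gives
$$|z_Y^T(I+H_{YY}/5)^{-1}h_Y|\le5 .$$

Suppose that on $Y$ the products $z_jh_j$ have one sign and the magnitudes $|z_j|$ are within a factor of two of each other. Then
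$$|z_Y^Th_Y|=\|z_Y\|_1/\sqrt n,\qquad\|z_Y\|_2\|h_Y\|_2\le2\|z_Y\|_1/\sqrt n .$$
Since $\|(I+H_{YY}/5)^{-1}-I\|\le1/4$, we obtain $\|z_Y\|_1\le10\sqrt n$.

In particular, each off-diagonal entry of $A'$ has magnitude at most $10\sqrt n$. In each column, those of magnitude at least $1/n$ can thus be divided into $O(\ell)$ such sets $Y$. So every column of $A'$ has $\ell_1$ norm $O(\ell\sqrt n)$, and this also bounds the eigenvalues. The trace is at least $n/2$, so there are $\Omega(\sqrt n/\ell)$ nonzero eigenvalues. ∎

## VI. Conclusion

For an attractive prior, one aliasing matrix of rank polylogarithmic in $N$ approximates all posterior variances, to a given relative accuracy, under every pattern of node observations. The cost is quadratic in $1/\varepsilon$ for all patterns at once and linear for one pattern at a time, and both powers are optimal for approximations of the form (1).

These results are asymptotic, and we report no experiments. The constants and powers of $\log N$ are too large to prescribe practical values of $M$, and the gap between $\log N$ and $\log^7N$ remains open. Thin-plate priors and measurements involving several nodes are not covered. In view of Proposition 7, a result for the thin plate would have to use more than sparsity.

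## Appendix A
## Proof of the Coefficient Bound

We drop the superscript $s$ when the scale is fixed. Write $R_b$ for the function $k\mapsto R_{kb}$. On $V_s$, the difference $R_b-R_k$ equals $2L_s^+(e_k-e_b)$ plus a constant. Hence, for $b,k\in V_s$,
$$L_s(R_b-R_k)=2(e_k-e_b). \tag{13}$$
Since $(L_sR_k)_k=-\tau_k$, it follows that
$$(L_sR_b)_k=2-\tau_k\qquad(k\ne b). \tag{14}$$

*1) Conditional Correlations Are Short:* Let $F\subseteq F_s$. Write $(L_s)_{FF}=\Delta-\Gamma$ with $\Delta=\operatorname{diag}(d_k)$, and let $Q$ be its inverse. By (4) and (7), column $k$ of the nonnegative matrix $\Delta^{-1}\Gamma$ sums to
$$\sum_{l\in F}c_{kl}/d_l\le\sum_{l\in F}c_{kl}R_{kl}\le\tfrac12 .$$
Thus $Q=\sum_{t\ge0}(\Delta^{-1}\Gamma)^t\Delta^{-1}$. As $Q$ is symmetric and nonnegative,
$$(Q\mathbf 1)_k=\|Qe_k\|_1\le2/d_k. \tag{15}$$

*2) Interpolation Nearly Preserves Lipschitz Constants:* Call $\varphi$ $\lambda$-Lipschitz if $|\varphi_k-\varphi_l|\le\lambda R_{kl}$ on its domain. We claim that $U_s$ maps $1$-Lipschitz functions on $V_s$ to $\frac32$-Lipschitz functions on $V$.

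First consider one scale. Let $\varphi$ be defined on $V_s$, with $L_s\varphi=0$ on $F_s$. Fix $b\in V_s$ and $\lambda\ge0$, and suppose that
$$\varphi_k-\varphi_b\le\lambda R_{kb}\quad\text{for all }k\in V_{s+1}. \tag{16}$$
Put $F=F_s\setminus\{b\}$ and $\psi=\varphi-\varphi_b\mathbf 1-\lambda R_b$. Then $\psi\le0$ off $F$. By (14) and (6), $L_s\psi\le\lambda\eta_s$ on $F$. Apply (3) to the Laplacian $L_s$ and the set $V_s\setminus F$, and then use (15) and (4). For $k\in F$, this gives
$$\psi_k\le2\lambda\eta_s/d_k\le2\lambda\eta_sR_{kb}.$$
So (16) extends to all $k\in V_s$, with $\lambda$ replaced by $(1+2\eta_s)\lambda$.

Now suppose that $\varphi$ is $\lambda$-Lipschitz on $V_{s+1}$. Apply this implication to $\pm\varphi$ with $b\in V_{s+1}$. The result is that (16) holds for $\pm\varphi$ and every $b\in F_s$, with the constant $(1+2\eta_s)\lambda$. A second application shows that $\varphi$ is $(1+2\eta_s)^2\lambda$-Lipschitz on $V_s$.

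The map $U_s$ is the composition of these one-scale interpolations over the scales $t<s$. The claim follows because $\prod_t(1+2\eta_t)^2\le e^{0.4}<3/2$.

*3) One Coarse Node Is Nearly as Informative as All of Them:* Fix $s<T$ and $i\notin V_s$. Let $u=U_s^Te_i$, which is a probability vector on $V_s$, and let $\rho=(G_s)_{ii}>0$. Let $a\in V_s$ minimize $R_{ia}$. The function $R_a$ is $1$-Lipschitz and vanishes at $a$, so step 2 gives
$$\sum_ku_kR_{ka}\le\tfrac32R_{ia}.$$
Evaluate (3) at $i$, with $S=V_s$ and $\varphi=R_a-R_i$. By (13) at scale zero, $L\varphi=2(e_i-e_a)$, so
$$R_{ia}=\sum_ku_kR_{ka}-\sum_ku_kR_{ki}+2\rho\le\tfrac32R_{ia}-R_{ia}+2\rho .$$
Hence $R_{ia}\le4\rho$ and $\sum_ku_kR_{ka}\le6\rho$. Using (4) at each end of the pair $(k,a)$, we get
$$\sum_{k\ne a}\frac{u_k}{d_k}\le6\rho,\qquad\sum_{k\ne a}u_k\le6\rho\,d_a. \tag{17}$$
Since $\tilde W_s^Te_i=Q_su_{F_s}$, (15) and (17) give
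$$\|\tilde W_s^Te_i\|_1\le2/d_a+12\rho. \tag{18}$$

*4) Coefficients of a Posterior Column:* Keep the notation of step 3, and let $f\in\mathcal K_i$. Put $v=U_s^TLf=L_sf_{V_s}$, so that $W_s^Tf=v_{F_s}$. The entries of $v$ sum to zero, so $\|v\|_1$ is twice the sum of the positive entries.

For $k\in V_s$, let $\chi=U_se_k-(u_k/\rho)G_se_i$. This function vanishes at $i$, is nonnegative on $V_s$, and is harmonic elsewhere. By the maximum principle, $\chi\ge0$. Since $Lf\le0$ off $i$, we have $\chi^TLf\le0$. Together with (3) and $f\ge0$, this gives
$$v_k\le\frac{u_k}{\rho}(G_sLf)_i=\frac{u_k}\rho\big(f_i-u^Tf_{V_s}\big)\le\frac{u_kf_i}{\rho}. \tag{19}$$
Summing over $k$ gives $\|v\|_1\le2f_i/\rho$.

Since $0\le f\le f_i$, we also have $v_a\le d_af_i$. Using this at $a$, and (19) and (17) at the other nodes, gives $\|v\|_1\le14d_af_i$. We apply one of these two bounds to each term of (18):
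$$\|v\|_1\,\|\tilde W_s^Te_i\|_1\le\frac2{d_a}\cdot14d_af_i+12\rho\cdot\frac{2f_i}\rho=52f_i .$$

It remains to treat $i\in V_s$, with $v$ defined as before. For $k\ne i$, the function $U_se_k$ is nonnegative and vanishes at $i$, so $v_k\le0$. Also $v_i\le d_if_i$, and hence $\|v\|_1\le2d_if_i$. Here $U_s^Te_i=e_i$, so (15) gives $\|\tilde W_s^Te_i\|_1\le2/d_i$. The product is at most $4f_i$. This proves Proposition 2. ∎

## Appendix B
## Efficient Construction of the Scales

*1) Existence:* Let $\alpha=1/(4000\ln N)$. We allow approximate resistances with
$$R_{kl}\le\tilde R_{kl}\le(1+\alpha^2)R_{kl}. \tag{20}$$
For existence alone, take $\tilde R=R$. Given $V_s$ with $n\ge2$ nodes, define
$$Y(\eta)=\Big\{k\in V_s:\ \sum_lc^s_{kl}\tilde R_{kl}\le2+\eta\Big\}.$$
If $|Y(2\alpha^2)|\ge\alpha n$, set $\eta_s=2\alpha^2$ and call the step *slow*. Otherwise set $\eta_s=3\alpha$ and call it *fast*. Let $Y=Y(\eta_s)$. All of its nodes satisfy (6).

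In a fast step, fewer than $\alpha n$ nodes have $\tau_k\le2$. By (5),
$$\sum_k(\tau_k-2)_+\le\sum_k(2-\tau_k)_+<\alpha n .$$
So more than $n/2$ nodes have $\tau_k\le2+2\alpha$. Since $(2+2\alpha)(1+\alpha^2)\le2+3\alpha$, these nodes belong to $Y$.

In either case, color $Y$ independently and uniformly with 24 colors. Call $k$ *good* if the sum of $c^s_{kl}\tilde R_{kl}$ over the nodes $l$ of its color is at most $1/2$. This sum has mean at most $3/24$, so $k$ fails to be good with probability at most $1/4$. With probability at least $1/2$, at least half of $Y$ is good. Repeat the coloring until this happens, and let $F_s$ be the largest set of good nodes of one color. It satisfies (7) and has at least $|Y|/48$ nodes. By (5) and (7), it is not all of $V_s$.

A fast step removes at least a fraction $1/96$ of the nodes, and a slow step at least a fraction $\alpha/48$. So there are at most $96\ln N$ fast steps and at most $48\alpha^{-1}\ln N$ slow steps. Therefore $T=O(\log^2N)$, and
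$$\sum_s\eta_s\le(288+96)\,\alpha\ln N<\tfrac1{10}.$$

On a tree, at least half of the nodes have at most two neighbors. At least half of these form an independent set, which we take as $F_s$, with $\eta_s=0$. The Schur complement is again a tree, so $T=O(\log N)$. This proves Proposition 1. ∎

*2) Cost:* We count exact solves with principal submatrices of $L$. The random projection of [9] uses $n_0=O(\alpha^{-4}\log N)$ solves to produce vectors $\zeta_k\in\mathbb R^{n_0}$. With probability at least $1-1/N$, and after rescaling, the numbers $\tilde R_{kl}=\|\zeta_k-\zeta_l\|^2$ satisfy (20) for all pairs.

The dense matrices $L_s$ need not be formed. A product with $L_s$ costs one solve, and for any $S\subseteq V_s$ and $k\in V_s$,
$$\sum_{l\in S}c^s_{kl}\tilde R_{kl}=-\sum_{l\in S}(L_s)_{kl}\big(\|\zeta_k\|^2-2\zeta_k^T\zeta_l+\|\zeta_l\|^2\big).$$
So these sums are obtained for all $k$ from $n_0+2$ products. Each scale requires them for $O(1)$ sets $S$ in expectation.

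Each column of $W_sC_s$ costs one harmonic interpolation. The matrix $\tilde W_s$ consists of the columns of $G_{s+1}$ indexed by $F_s$, so each column of $\tilde W_sC_s$ also costs one solve.

In total, (10) is computed with $O(\log^7N+M)$ solves in expectation, each accompanied by work linear in the number of edges. Including the choice of $C$ in Proposition 3, the construction succeeds with probability at least $1-2/N$. This work is done once for each prior. All the systems are symmetric and diagonally dominant, a class for which nearly linear-time approximate solvers exist [25]. We have not analyzed the effect of inexact solves.
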